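\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cau}{\textnormal{c}}
\newcommand{\nc}{\textnormal{nc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Value of Noncausal State Information on Bipartite Networks Whose Receivers Need Not Know the State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the benefit of noncausal over causal state information on finite-alphabet bipartite networks. All transmitters observe the same autonomous state sequence, the network is memoryless given that sequence, and the receivers need not observe it. For IID states, every noncausal scheme can be made causal at a rate loss, per message, of at most the largest state equivocation that the scheme leaves at a receiver of that message. The two kinds of state information are then equivalent whenever every receiver must reconstruct the states with vanishing symbol-error rate. For stationary ergodic states, with the receivers observing a given function of each state, the supremum over all networks of the per-message benefit equals the conditional entropy rate of the states given that observation. Over channels that convey a common message to two receivers and whose IID state has entropy at most $H$, the supremum is $H/4+O(\log H)$ as $H\to\infty$. On single-user channels it is known to be $O(\log H)$.
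\end{abstract}

\section{Introduction}

A transmitter that foresees the channel states can often do better than one that learns them as they occur. For one user and independent and identically distributed (IID) states, the two capacities were found by Gel'fand and Pinsker \cite{GP} and by Shannon \cite{Shannon}. Jafar \cite[Theorem~4]{Jafar} showed that they differ by at most the conditional entropy of the transmitter's state information given the receiver's. He proved the same bound for the sum capacity of multi-access channels whose transmitters have independent state information. For one user, this bound is far from tight when the entropy is large: the argument of Li and El Gamal \cite[Section~V]{LiElGamal} bounds the difference by $\log(H(S)+1)+4$ bits.

For general networks there are no such formulas to compare. Lapidoth, Ni, and Wang \cite{LNW} nevertheless proved that foresight is useless on every bipartite network whose receivers are told the states. Their causal encoders send the symbols of a noncausal code in an order dictated by the states, and their decoders undo the reordering. A decoder that is not told the states cannot undo it. This is so even if it could have decoded the states under the original code, because it now needs them before it can begin.

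How much must the receivers know for the equivalence to survive, and how much is foresight worth when they know less? We give three answers, each for transmitters that all observe the same states.

\begin{enumerate}
\item For IID states, it suffices that the receivers know the states \emph{after} the transmission. More generally, if a noncausal scheme leaves Receiver~$b$ with equivocation $H(S^n|Y_b^n)\le n\Delta_b$, then a causal scheme leaves no larger equivocation rates and loses, on each message, at most the largest $\Delta_b$ among its receivers (Theorem~\ref{thm:equiv} and Corollary~\ref{cor}).

\item Let the states be stationary and ergodic, and let the receivers observe a function $T_i$ of each state $S_i$. The supremum over all networks of the per-message gain is then \emph{exactly} the conditional entropy rate $\bar H(S|T)$. Nearly all of this gain can persist against any prescribed finite lookahead (Theorem~\ref{thm:worst}). Thus the form of Jafar's bound, though loose for one user, is the right one for networks. In particular, the equivalence holds on all these networks if, and only if, $\bar H(S|T)=0$.

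\item Two receivers already make the gain linear in the state entropy. For IID states and a common message to two receivers, the worst-case gain is a quarter of the state entropy, up to a logarithmic term (Theorem~\ref{thm:two}).
\end{enumerate}

The closest precedents for the first result concern particular channels. Kim, Sutivong, and Cover \cite{KSC} computed the single-user tradeoff between data rate and state uncertainty in both settings. Lapidoth and Ni \cite{LapidothNi} computed the causal capacity region of a two-user multi-access channel whose receiver must reconstruct the states. Our proof computes neither region. It randomizes the reordering of \cite{LNW} and uses the randomness to describe the states of the preceding frame. Recovering information from an encoder's random choices is the idea behind bits-back coding \cite{HintonVanCamp}. We also use backward decoding, as in \cite{LapidothNi}, and joint decoding without binning, as in \cite{Tuncel}.

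The examples behind the other two results are common-message broadcast channels with states, a model studied in \cite{Khisti,NEC}. The upper bound in the second result is a short consequence of \cite{LNW} and of a list version of Jafar's genie argument. The main point of that result is the matching lower bound.

\section{Problem Setup}

We follow the model of \cite{LNW}, except that the decoders are not given the states. A \emph{bipartite network} has $k$ transmitters and $\ell$ receivers, and no node is both. Its law is $W(y_1,\ldots,y_\ell\,|\,x_1,\ldots,x_k,s)$, and it is memoryless given the states. All alphabets are finite. The state sequence $\{S_i\}$ is stationary, ergodic, independent of the messages, and unaffected by the inputs. Its marginal $P_S$ has support $\set S$. Logarithms are to base two.

The messages $M_\sigma$ are independent, and $M_\sigma$ is uniform on $\set M_\sigma$. Encoder~$a$ is given $M_{\set I_a}=\{M_\sigma\}_{\sigma\in\set I_a}$, and Decoder~$b$ wants $M_{\set J_b}$. Every message has at least one encoder and one decoder. In a blocklength-$n$ code with \emph{lookahead}~$d$,
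\begin{equation}
X_{a,i}=f_{a,i}\bigl(M_{\set I_a},S^{\min\{i+d,n\}}\bigr).
\end{equation}
The code is \emph{causal} if $d=0$ and \emph{noncausal} if $d=\infty$. Decoder~$b$ observes only $Y_b^n$. Any state information it has is regarded as part of its output.

A sequence of codes, one for each blocklength, \emph{has rates} $\vc R=(R_\sigma)$ if $\liminf n^{-1}\log|\set M_\sigma|\ge R_\sigma$ for all $\sigma$. It \emph{achieves} $\vc R$ if, in addition, the probability that some decoder errs tends to zero. It achieves $(\vc R,\bD)$ if also
\begin{equation}
\limsup_{n\to\infty}\frac1n H(S^n|Y_b^n)\le\Delta_b,\qquad b\in[1:\ell].
\end{equation}
We write $\set C_\cau$ and $\set C_\nc$ for the sets of causally and noncausally achievable $\vc R$, and $\set R_\cau$ and $\set R_\nc$ for the sets of achievable $(\vc R,\bD)$. A diagonal argument shows that all four are closed; the first two are the usual capacity regions. By padding, it suffices to construct codes whose blocklengths are the multiples of a fixed integer.

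Let $[x]^+=\max\{x,0\}$, and let $\vc R\ominus\bD$ be the vector with components
\begin{equation}
\Bigl[R_\sigma-\max_{b\colon\sigma\in\set J_b}\Delta_b\Bigr]^+ .
\end{equation}
The \emph{gain} of a network is the least $\Gamma\ge0$ such that $([R_\sigma-\Gamma]^+)_\sigma\in\set C_\cau$ for every $\vc R\in\set C_\nc$.

A \emph{multicast channel} has one transmitter and one message, which all receivers want. We denote its causal, lookahead-$d$, and noncausal capacities by $C_\cau$, $C_d$, and $C_\nc$. Its gain is $C_\nc-C_\cau$.

We use standard facts on types and typical sequences, and the Csisz\'ar sum identity, without proof; see \cite{CK,EK}.

\section{Main Results and Proofs}

\subsection{Causality Costs at Most the State Equivocation}

\begin{theorem}\label{thm:equiv}
On every bipartite network with IID states,
\begin{equation}
(\vc R,\bD)\in\set R_\nc\quad\Longrightarrow\quad(\vc R\ominus\bD,\bD)\in\set R_\cau .
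\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let the states be IID, and require every decoder to recover, besides its messages, the state sequence with expected symbol-error rate tending to zero. Then the sets of causally and noncausally achievable rate vectors coincide.
\end{corollary}

If every output contains the state, the added requirement is vacuous, and we recover the IID case of \cite{LNW}.

The idea of the proof is as follows. The encoders run many copies of the noncausal code, each on a fictitious state sequence. At each time they serve a copy whose fictitious state equals the actual one. A shared \emph{key} specifies the fictitious states and the order in which eligible copies are served. Serving the copies in random order hides the actual states from the receivers, but it also makes the outputs informative about the key. Lemma~\ref{lem:key} shows that the second effect compensates for the first. We then let the key depend on the states of the preceding frame, so that information about the key becomes information about the states. Each decoder is left with a list, which the following lemma resolves.

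\begin{lemma}\label{lem:list}
Consider a sequence of causal codes that has rates $\vc R$ and may use randomness shared by all terminals. The states need not be IID. Suppose that each Decoder~$b$ can form a list of at most $2^{n\Delta_b}$ candidates for $(M_{\set J_b},S^n)$ that contains the true value with probability tending to one. Then $(\vc R\ominus\bD,\bD)\in\set R_\cau$. Moreover, in the resulting codes Decoder~$b$ can form a list of at most $2^{n\Delta_b}$ sequences that contains $S^n$ with probability tending to one.
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon>0$ and put $r_\sigma=[(\vc R\ominus\bD)_\sigma-\epsilon]^+$. Assign to each of $\lceil2^{nr_\sigma}\rceil$ new message values an independent uniform element of $\set M_\sigma$, and feed the assigned elements to the given encoders. These elements are uniform and independent, so the lists behave as before.

If $r_\sigma=0$, there is nothing to decode. Otherwise, a decoder~$b$ that wants this message looks for the unique new value whose assigned element occurs in its list. The element assigned to a false value is independent of the list. The probability that some false value qualifies is therefore at most $2^{nr_\sigma}2^{n\Delta_b}/|\set M_\sigma|$, which tends to zero.

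Fix assignments and shared randomness for which the probability of any decoding error or list failure tends to zero. Fano's inequality for lists gives $H(S^n|Y_b^n)\le n\Delta_b+o(n)$. Finally, let $\epsilon$ tend to zero slowly with $n$.
\end{IEEEproof}

\begin{lemma}\label{lem:key}
Let the states be IID. Fix a noncausal code of blocklength $m$, with messages $M$, states $S^m$, and outputs $Y_b^m$. For every $B$ there are causal encoders of blocklength $mB$ that carry $B$ independent copies $\vc M$ of the messages and share a finite-valued key $K$, with the following properties. The key is independent of $\vc M$ and of the states $\vc S$, and the outputs $\vc Y_b$ satisfy, as $B\to\infty$,
\begin{align}
H(\vc M_{\set J_b}|\vc Y_b,\vc S,K)&\le B\,H(M_{\set J_b}|Y_b^m)+o(B),\label{eq:keyA}\\
H(\vc S|\vc Y_b)-I(K;\vc Y_b|\vc S)&\le B\,H(S^m|Y_b^m)+o(B).\label{eq:keyB}
\end{align}
\end{lemma}

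\begin{IEEEproof}
The key consists of an array $\tilde{\vc S}=(\tilde S_{j,c})_{j\in[1:m],\,c\in[1:B]}$ drawn IID from $P_S$, and of independent uniform orderings $\Pi_1,\ldots,\Pi_m$ of $[1:B]$. Let $\tilde X_{a,j,c}$ be the $j$-th symbol that the noncausal Encoder~$a$ produces from the $c$-th copy $M(c)$ of the messages and from the sequence $\tilde S_{\cdot,c}$.

Divide time into $m$ consecutive stages of $B$ slots, and let $S_{j,i}$ be the actual state in Slot~$i$ of Stage~$j$. In that slot, call a state \emph{available} if it occurs more often in $\tilde S_{j,\cdot}$ than among $\hat S_{j,1},\ldots,\hat S_{j,i-1}$. Set $\hat S_{j,i}=S_{j,i}$ if this state is available, and otherwise let $\hat S_{j,i}$ be the first available state in a fixed ordering of $\set S$. (A causal correction of the type is also used in \cite{YaoJafar}.) Let $\kappa_j(i)$ be the first copy $c$, in the order $\Pi_j$, that has $\tilde S_{j,c}=\hat S_{j,i}$ and has not been served in this stage. Encoder~$a$ sends $\tilde X_{a,j,\kappa_j(i)}$. This rule is causal.

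The array $\hat{\vc S}$ is a function of $(\vc S,\tilde{\vc S})$. Given that pair, the maps $\kappa_j$ are independent, and $\kappa_j$ is uniform among the permutations satisfying $\tilde S_{j,\kappa_j(i)}=\hat S_{j,i}$ for all $i$.

Call a slot \emph{mismatched} if $\hat S_{j,i}\ne S_{j,i}$, and fix $\eta>0$. With probability tending to one, no state occurs more often in the first $(1-\eta)B$ slots of Stage~$j$ than in $\tilde S_{j,\cdot}$. In that case none of these slots is mismatched. The expected number of mismatched slots is thus $o(B)$.

Fix a receiver and drop its index. For the analysis, set $\hat Y_{j,i}=Y_{j,i}$ in matched slots. In mismatched slots, draw $\hat Y_{j,i}$ afresh from the channel, using the actual inputs and the state $\hat S_{j,i}$. By Fano's inequality, applied to each symbol, and by concavity,
\begin{equation}\label{eq:close}
H(\vc Y|\hat{\vc Y})+H(\hat{\vc Y}|\vc Y)+H(\vc S|\hat{\vc S})=o(B).
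\end{equation}
Define $\tilde{\vc Y}$ by $\tilde Y_{j,\kappa_j(i)}=\hat Y_{j,i}$. Given $(\vc M,\vc S,K)$, its entries are independent, and $\tilde Y_{j,c}$ is the response to the inputs $(\tilde X_{a,j,c})_a$ in the state $\tilde S_{j,c}$. Hence the triples $(M(c),\tilde S_{\cdot,c},\tilde Y_{\cdot,c})$ are IID copies of $(M,S^m,Y^m)$, and they are jointly independent of $(\vc S,\Pi_1,\ldots,\Pi_m)$.

Given $(\vc S,K)$, the arrays $\hat{\vc Y}$ and $\tilde{\vc Y}$ determine each other. Together with \eqref{eq:close}, this proves \eqref{eq:keyA} and also
\begin{equation}\label{eq:e1}
H(\vc Y|\vc S,K)\le H(\tilde{\vc Y}|\tilde{\vc S})+o(B)=B\,H(Y^m|S^m)+o(B).
\end{equation}

The rows $(\hat S_{j,\cdot},\hat Y_{j,\cdot})$ and $(\tilde S_{j,\cdot},\tilde Y_{j,\cdot})$ have the same joint type. The average over $i$ of the laws of $(\hat S_{j,i},\hat Y_{j,i})$ is therefore the law of $(S_j,Y_j)$ under the noncausal code. By \eqref{eq:close} and the concavity of conditional entropy,
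\begin{equation}\label{eq:e2}
H(\vc S|\vc Y)\le\sum_{j,i}H(\hat S_{j,i}|\hat Y_{j,i})+o(B)\le B\sum_{j=1}^mH(S_j|Y_j)+o(B).
\end{equation}

Now condition on $(\vc S,\tilde{\vc S},\tilde{\vc Y})$. The orderings remain independent and uniform, so the rows $\hat Y_{j,\cdot}$ are independent. Each is uniform over the sequences whose joint type with $\hat S_{j,\cdot}$ equals that of $(\tilde S_{j,\cdot},\tilde Y_{j,\cdot})$. The logarithm of the number of such sequences is $B$ times the empirical conditional entropy, up to $O(\log B)$. The law of large numbers and \eqref{eq:close} give
\begin{equation}\label{eq:e3}
H(\vc Y|\vc S)\ge H(\hat{\vc Y}|\vc S,\tilde{\vc S},\tilde{\vc Y})-o(B)\ge B\sum_{j=1}^mH(Y_j|S_j)-o(B).
\end{equation}

By \eqref{eq:e1}--\eqref{eq:e3}, the left-hand side of \eqref{eq:keyB} is at most $o(B)$ plus $B$ times
\begin{align}
\sum_{j=1}^m\bigl(H(S_j|Y_j)-H(Y_j|S_j)\bigr)+H(Y^m|S^m)
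&=H(S^m)-\sum_{j=1}^mH(Y_j)+H(Y^m|S^m)\nonumber\\
&\le H(S^m|Y^m).
\end{align}
The equality holds because the states are independent, and the inequality because $\sum_jH(Y_j)\ge H(Y^m)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:equiv}]
Fix $\epsilon>0$. Apply Lemma~\ref{lem:key} to a sufficiently long code from a sequence achieving $(\vc R,\bD)$, and take $B$ large. With $N=mB$, the resulting keyed code has rates at least $R_\sigma-\epsilon$ and satisfies
\begin{align}
\Lambda_b&\triangleq\bigl[H(\vc S|\vc Y_b)-I(K;\vc S,\vc Y_b)\bigr]^+\le N(\Delta_b+\epsilon),\\
\Theta_b&\triangleq H(\vc M_{\set J_b}|\vc Y_b,\vc S,K)\le N\epsilon .
\end{align}
The first bound uses the independence of $K$ and $\vc S$, and the second uses Fano's inequality. Henceforth this code is fixed, and we treat one use of it as a single letter.

Fix a positive integer $F\ge\epsilon^{-1}\log|\set S|$. We send $F$ frames of $L$ letters each, with fresh messages in every letter. Thus $n=FLN$, and $L$ will tend to infinity. Let $\underline S_\tau$, $\underline K_\tau$, and $\underline Y_{b,\tau}$ be the states, keys, and outputs of Frame~$\tau$.

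The terminals share $\underline K_1$ and tables $\Phi_2,\ldots,\Phi_F$, each with one entry for every possible state sequence of a frame. The sequence $\underline K_1$ and all entries are drawn independently from the $L$-fold product of $P_K$. The encoders use
\begin{equation}
\underline K_{\tau+1}=\Phi_{\tau+1}(\underline S_\tau),\qquad \tau\in[1:F-1],
\end{equation}
which is causal. Given all states and messages, the keys are IID. The letters are therefore IID copies of $(\vc M,\vc S,K,\vc Y_1,\ldots,\vc Y_\ell)$.

Decoder~$b$ builds its list backward. For Frame~$F$ it admits all $|\set S|^{LN}$ state sequences. Given a candidate $\underline s_{\tau+1}$, it admits for Frame~$\tau$ every $\underline s$ for which
\begin{equation}\label{eq:tests}
(\underline s,\underline Y_{b,\tau})\quad\text{and}\quad\bigl(\Phi_{\tau+1}(\underline s),\underline s_{\tau+1},\underline Y_{b,\tau+1}\bigr)
\end{equation}
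are typical for the laws of $(\vc S,\vc Y_b)$ and $(K,\vc S,\vc Y_b)$, respectively. If more than $2^{L(\Lambda_b+2\epsilon)}$ sequences qualify, it admits none.

Suppose that $\underline s_{\tau+1}$ is the true sequence. Then $\underline S_\tau$ passes both tests with probability tending to one. For a small enough typicality parameter, at most $2^{L(H(\vc S|\vc Y_b)+\epsilon/2)}$ sequences pass the first test. Condition on all states and outputs. For $\underline s\ne\underline S_\tau$, the entry $\Phi_{\tau+1}(\underline s)$ was not used and is still IID according to $P_K$. It passes the second test with probability at most $2^{-L(I(K;\vc S,\vc Y_b)-\epsilon/2)}$. The expected number of false sequences that qualify is thus at most $2^{L(\Lambda_b+\epsilon)}$. By Markov's inequality, the size limit is exceeded with vanishing probability. Since $F$ is fixed, the entire true state sequence is admitted with probability tending to one.

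Each admitted state sequence determines all the keys. The decoder pairs it with every value of its own messages that is, in every frame, jointly typical with these states, these keys, and its outputs. There are at most $2^{L(\Theta_b+\epsilon)}$ such values per frame. The final list contains the truth with probability tending to one, and the logarithm of its size, divided by $n$, is at most
\begin{equation}
\frac{\log|\set S|}{F}+\frac{\Lambda_b+\Theta_b+3\epsilon}{N}\le\Delta_b+6\epsilon .
\end{equation}
Apply Lemma~\ref{lem:list} and let $\epsilon$ tend to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
Let $\vc R$ be noncausally achievable under the reconstruction requirement. By Fano's inequality, $(\vc R,\vc 0)\in\set R_\nc$. For every $\epsilon>0$, the preceding proof gives reliable causal codes of rates $[R_\sigma-\epsilon]^+$ with state lists of size at most $2^{n\epsilon}$. A randomly chosen hash of $S^n$ to $\lceil2n\epsilon\rceil$ bits singles out $S^n$ in all these lists with probability tending to one. Fix such a hash. All encoders know its value at Time~$n$.

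Suppose that the law of $Y_b$ in some state $s$ differs between two input tuples $\vc x$ and $\vc x'$. The rules ``always send $\vc x$'' and ``send $\vc x'$ in State~$s$ and $\vc x$ otherwise'' then induce different output laws. They form the inputs of a memoryless channel of positive capacity. The hash can thus be sent to all such receivers, one after another, in $O(\epsilon n)$ additional channel uses. The implied constant depends only on $W$ and $P_S$. The states during these uses are guessed arbitrarily.

For any other receiver, the pairs $(S_i,Y_{b,i})$ are IID with a law that does not depend on the code. Its zero equivocation rate forces $H(S|Y_b)=0$, so it can read the states off its outputs.

The rate loss and the limiting symbol-error rate are $O(\epsilon)$. Letting $\epsilon$ tend to zero slowly with $n$ shows that $\vc R$ is causally achievable. The other inclusion is immediate.
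\end{IEEEproof}

\begin{remark}
Ergodicity, which suffices in \cite{LNW}, does not suffice for Theorem~\ref{thm:equiv}. Consider a binary single-user channel in which the states $0$ and $1$ force the output to that value and the state $*$ passes the input. Let the states come in IID pairs, uniform on $\{(0,0),(1,1),(*,0),(*,1)\}$, with a uniformly random phase. This process is stationary and ergodic and has entropy rate one.

A noncausal encoder can send, at each $*$, the complement of the next state. Each output pair then reveals its state pair, so the equivocation rate is zero. Under any causal encoder, the two outputs of a pair differ with probability $1/4$. Writing $H_2$ for the binary entropy function, we get $H(Y^n)\le\frac n2(1+H_2(1/4))+O(1)$. The equivocation rate is then at least $(1-H_2(1/4))/2>0$.
\end{remark}

\subsection{The Largest Gain Over All Networks}

Fix a function $\psi$ on $\set S$, put $T_i=\psi(S_i)$, and let $\bar H(S|T)=\lim n^{-1}H(S^n|T^n)$. We say that a network \emph{reveals $T$} if $T_i$ is a component of every receiver's Time-$i$ output. A constant $\psi$ imposes no restriction, and the identity gives the setting of \cite{LNW}.

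\begin{theorem}\label{thm:worst}
For every stationary ergodic state process and every $\psi$,
\begin{equation}
\sup\Gamma=\bar H(S|T),
\end{equation}
where the supremum is over all bipartite networks that reveal $T$. Moreover, for every finite $d$ and every $\epsilon>0$, some deterministic multicast channel that reveals $T$ satisfies
\begin{equation}\label{eq:lower}
C_\nc-C_d\ge\bar H(S|T)-\epsilon .
\end{equation}
Its alphabets and its number of receivers depend on $|\set S|$, $d$, and $\epsilon$.
\end{theorem}

Since $\Delta_b=H(S)$ is always achievable for IID states, this also shows that the loss in Theorem~\ref{thm:equiv} cannot be multiplied by a universal constant smaller than one.

\begin{IEEEproof}
For the upper bound we use \cite[Theorem~1]{LNW}: if the states are autonomous and ergodic and all decoders are given $S^n$, then the causal and noncausal capacity regions of a bipartite network coincide. Every $\vc R\in\set C_\nc$ is thus achieved by causal encoders together with decoders that are given $S^n$.

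Apply the Shannon--McMillan--Breiman theorem to $\{S_i\}$ and to $\{T_i\}$. It shows that the set
\begin{equation}
\bigl\{s^n\colon \Pr\{S^n=s^n\,|\,T^n\}\ge2^{-n(\bar H(S|T)+\epsilon)}\bigr\}
\end{equation}
contains $S^n$ with probability tending to one. The set has at most $2^{n(\bar H(S|T)+\epsilon)}$ elements. Each receiver forms a list by running its decoder once for each of them. Lemma~\ref{lem:list} now gives $\Gamma\le\bar H(S|T)+\epsilon$ for every $\epsilon>0$.

For the lower bound we build a channel in which each receiver suffers its own interference, which is a function of a vector that contains the state. With foresight, the encoder can hold this vector fixed over many channel uses. Without foresight, it cannot.

Choose an integer $D>d$, and put $q=|\set S|^D$ and $g=D^2$. The input is a triple $(j,z,v)\in[1:g]\times\set S^g\times\mathbb Z_q$. In State~$s$, the channel overwrites the $j$-th coordinate of $z$ with $s$; call the result $\bar z$. There is one receiver for each function $h\colon\set S^g\to\mathbb Z_q$, and its output is
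\begin{equation}
Y_h=\bigl(\psi(s),\,j,\,v+h(\bar z)\bigr).
\end{equation}

\emph{The noncausal code.} Let $g$ divide $n$. One part of the message selects a sequence $j^n$ in which every element of $[1:g]$ occurs $n/g$ times. This conveys $n\log g-o(n)$ bits. For each $u$, the times of the $u$-th occurrences of $1,\ldots,g$ form a group, which every receiver can identify.

Throughout a group, the encoder uses the vector $z$ whose $j$-th coordinate is the state at the member labeled $j$. Overwriting then changes nothing, so $h(\bar z)$ is constant over the group. The encoder sends $v=0$ at the member labeled $1$ and message symbols at the others. Every receiver recovers these symbols by subtraction. Hence
\begin{equation}\label{eq:ncmany}
C_\nc\ge\log g+\Bigl(1-\frac1g\Bigr)\log q=\log(gq)-\frac{\log|\set S|}{D}.
\end{equation}

\emph{The converse.} Fix a code with lookahead $d$. Draw $h$ uniformly and independently of $(M,S^n)$, and write $Y^n$ for $Y_h^n$. We claim that
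\begin{equation}\label{eq:reveal}
H(S^n|M,Y^n,h)\le\lceil n/D\rceil\,(d\log|\set S|+1).
\end{equation}
Cut time into blocks of length $D$, the last possibly shorter. Let $G$ consist of the first $d$ states of every block, so $H(G)\le\lceil n/D\rceil d\log|\set S|$. Fix a block, and condition on $M$, on $G$, and on the states of all earlier blocks. The inputs in this block are then functions of its own states.

Consider two different values of these states and a time at which they differ. At that time, either the two labels $j$ differ, or the two vectors $\bar z$ differ in their $j$-th coordinate. In both cases the two outputs agree with probability at most $1/q$ over $h$. The expected number of values consistent with the outputs of the block is therefore at most $1+|\set S|^D/q=2$. By Jensen's inequality, the conditional entropy of the block's states, given also $h$ and these outputs, is at most one bit. The chain rule proves \eqref{eq:reveal}.

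The message is independent of $(T^n,h)$, and $Y^n$ is a function of $(M,S^n,h)$ that contains $T^n$. Therefore
\begin{align}
I(M;Y^n|h)&=H(Y^n|T^n,h)-H(Y^n|M,T^n,h)\nonumber\\
&\le n\log(gq)-H(S^n|T^n)+H(S^n|M,Y^n,h).
\end{align}
Fano's inequality holds at every receiver, and hence on average over $h$. With \eqref{eq:reveal}, it gives
\begin{equation}
C_d\le\log(gq)-\bar H(S|T)+\frac{d\log|\set S|+1}{D}.
\end{equation}
Comparing this with \eqref{eq:ncmany} and taking $D$ large proves \eqref{eq:lower}. The case $d=0$ shows that the supremum is at least $\bar H(S|T)$.
\end{IEEEproof}

\subsection{A Common Message to Two Receivers}

\begin{theorem}\label{thm:two}
Every two-receiver multicast channel with IID states satisfies
\begin{equation}\label{eq:twoup}
C_\nc-C_\cau\le\tfrac14H(S)+2\log\bigl(H(S)+1\bigr)+8 .
\end{equation}
For every sufficiently large integer $r$, there is a deterministic such channel with $H(S)=2r$ and
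\begin{equation}\label{eq:twolow}
C_\nc-C_\cau\ge\tfrac14H(S)-4\log H(S)-3 .
\end{equation}
\end{theorem}

The upper bound uses the strong functional representation lemma in its conditional form \cite[Theorem~1 and (2)]{LiElGamal}. It states that, for finite-valued $(S,U,V)$, one can represent $U$ as a function of $(Z,S,V)$, with $Z$ finite-valued and independent of $(S,V)$, so that
\begin{equation}\label{eq:sfrl}
H(U|Z,V)\le I(U;S|V)+\log\bigl(I(U;S|V)+1\bigr)+4 .
\end{equation}
We apply it to the two receivers in succession. The first receiver loses almost nothing, and we bound the loss of the second.

\begin{IEEEproof}[Proof of \eqref{eq:twoup}]
Both capacities depend only on the two marginal channels, so we may take $Y_1$ and $Y_2$ independent given $(X,S)$. Fix a noncausal code. For nonempty $\set B\subseteq\{1,2\}$, put
\begin{equation}
a_{\set B}=\frac1nI(S^n;Y_{\set B}^n|M),\qquad \rho=\min_b\frac1nI(M;Y_b^n).
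\end{equation}
The sequences $Y_1^n$ and $Y_2^n$ are independent given $(M,S^n)$, so $a_{12}\le a_1+a_2$. The nonnegative numbers $\alpha_b=a_{12}-a_b$ therefore satisfy
\begin{equation}\label{eq:alpha}
\alpha_1+\alpha_2\le a_{12}\le H(S).
\end{equation}

Let $Q$ be uniform on $[1:n]$ and independent of everything else. Let $(X,S,Y_1,Y_2)$ be the Time-$Q$ variables, and put $U_{\set B}=(Q,M,S_{Q+1}^n,Y_{\set B}^{Q-1})$. Then $U_{12}$ is equivalent to $(U_1,U_2)$, and it is independent of $(Y_1,Y_2)$ given $(X,S)$. We have
\begin{align}
a_{\set B}&=\frac1n\sum_{i=1}^n\Bigl(I(S_{i+1}^n;Y_{\set B,i}|M,Y_{\set B}^{i-1})+I(S^i;Y_{\set B,i}|M,Y_{\set B}^{i-1},S_{i+1}^n)\Bigr)\nonumber\\
&=I(U_{\set B};S)+I(X,S;Y_{\set B}|U_{\set B}).\label{eq:csiszar}
\end{align}
For the first terms we used the Csisz\'ar sum identity and the independence of $S_i$ and $(M,S_{i+1}^n)$. For the second terms we used that $X_i$ is a function of $(M,S^n)$ and that the channel is memoryless. Memorylessness also gives $I(X,S;Y_b)\ge n^{-1}I(M,S^n;Y_b^n)\ge\rho+a_b$. Hence, for $b\in\set B$,
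\begin{align}
I(U_{\set B};Y_b)-I(U_{\set B};S)&=I(X,S;Y_b)-I(X,S;Y_b|U_{\set B})-I(U_{\set B};S)\nonumber\\
&\ge\rho+a_b-a_{\set B}.\label{eq:gp}
\end{align}

Put $c=\log(H(S)+1)+4$. Use the lemma to represent $U_1$ by $(Z_1,S)$, then $U_2$ by $(Z_2,S,U_1)$, and then $X$ by $(Z_3,S,U_1,U_2)$, with $Z_1,Z_2,Z_3,S$ independent. Let $Z=(Z_1,Z_2,Z_3)$, and generate the outputs from $(X,S)$ through the channel. This preserves the law of $(U_1,U_2,X,S,Y_1,Y_2)$, and \eqref{eq:sfrl} gives
\begin{equation}
H(U_1|Z)\le I(U_1;S)+c,\qquad H(U_{12}|Z)\le I(U_{12};S)+2c .
\end{equation}
Since $I(Z;Y)\ge I(U;Y)-H(U|Z)$ for any $U$, \eqref{eq:gp} yields
\begin{equation}
I(Z;Y_1)\ge\rho-2c,\qquad I(Z;Y_2)\ge\rho-\alpha_2-2c .
\end{equation}

Exchanging the receivers gives a second choice of $Z$, for which the bounds are $\rho-\alpha_1-2c$ and $\rho-2c$. Use the first choice with probability $\alpha_1/(\alpha_1+\alpha_2)$, or always if the denominator is zero, and include the choice in $Z$. Each receiver then loses at most
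\begin{equation}
\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}+2c\le\frac{H(S)}{4}+2c
\end{equation}
relative to $\rho$, where we used \eqref{eq:alpha} and read $0/0$ as $0$.

The variable $Z$ is independent of $S$, and $X$ is a function of $(Z,S)$. Random coding over $Z$, as in \cite{Shannon}, thus achieves $\min_bI(Z;Y_b)$ causally. It follows that $C_\cau\ge\rho-H(S)/4-2c$. By Fano's inequality, $\rho$ can be made to exceed any number below $C_\nc$.
\end{IEEEproof}

For the lower bound, put $q=2^r$ and $\set Y=\mathbb Z_q^r\times\mathbb Z_q$, so $\log|\set Y|=r(r+1)$. Our channel will tie its two outputs by a translation-invariant constraint. A causal encoder must pay for this constraint at every channel use, whereas a noncausal encoder pays once in $r$ uses. The next lemma bounds the payment. Its proof passes to small random samples, a device known from the study of random Cayley graphs; cf.\ \cite{Mrazovic}.

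\begin{lemma}\label{lem:h}
For every sufficiently large $r$, there is a function $h\colon\mathbb Z_q^r\to\mathbb Z_q$ with the following property. Let $Y_1=(Z_1,V_1)$ and $Y_2=(Z_2,V_2)$ take values in $\set Y$ and satisfy $V_2-V_1=h(Z_1-Z_2)$. Suppose that none of $Z_1$, $Z_2$, and $Z_1-Z_2$ takes any value with probability exceeding $\mu=r/q$. Then
\begin{equation}
I(Y_1;Y_2)\ge r-7\log r-12 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The \emph{color} of a pair $((z_1,v_1),(z_2,v_2))$ is $z_1-z_2$, and the pair is an \emph{edge} if $v_2-v_1=h(z_1-z_2)$. Put
\begin{equation}
\nu=\Bigl\lfloor\frac{q}{32r^4}\Bigr\rfloor,\qquad\theta=2\nu r(r+1),\qquad\gamma=4\nu^2\mu .
\end{equation}
For large $r$ we have $\nu\ge q/(64r^4)$, and hence $1\le q/(2^{10}r^7)\le\gamma\le q$.

We choose $h$ so that, for any two $\nu$-tuples $(a_i)$ and $(b_l)$ over $\set Y$, the edges among the pairs $(a_i,b_l)$ have fewer than $\theta$ distinct colors. Such an $h$ exists. Indeed, under a uniformly random $h$, any $\theta$ pairs of distinct colors are all edges with probability $q^{-\theta}$. Since $|\set Y|^{2\nu}=2^\theta$, the probability of failure is at most
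\begin{equation}
2^\theta\binom{\nu^2}{\theta}q^{-\theta}\le\Bigl(\frac{2e\nu^2}{\theta q}\Bigr)^{\theta}<1 .
\end{equation}

Let $P$ be the law of $(Y_1,Y_2)$, with marginals $P_1$ and $P_2$, and define
\begin{equation}
\set G=\bigl\{(y_1,y_2)\colon0<P(y_1,y_2)\le\gamma P_1(y_1)P_2(y_2)\bigr\}.
\end{equation}
We show that $P(\set G)$ is small. Draw $A_1,\ldots,A_\nu$ from $P_1$ and $B_1,\ldots,B_\nu$ from $P_2$, all independently. Using independent coins, \emph{mark} each index pair $(i,l)$ for which $(A_i,B_l)\in\set G$ with probability $P(A_i,B_l)/(\gamma P_1(A_i)P_2(B_l))$. Marked pairs are edges, and
\begin{equation}\label{eq:mark}
\Pr\{(i,l)\text{ is marked},\ (A_i,B_l)=y\}=P(y)/\gamma,\qquad y\in\set G.
\end{equation}

Condition on $(A_i,B_l)$ and on $(i,l)$ being marked. By \eqref{eq:mark} and the assumption on $Z_1-Z_2$, a pair sharing neither index with $(i,l)$ is marked and has the same color with probability at most $\mu/\gamma$. By the assumption on $Z_1$ and $Z_2$, a pair sharing exactly one index has the same color with probability at most $\mu$. The probability that some other marked pair has this color is thus at most $\nu^2\mu/\gamma+2\nu\mu\le1/2$.

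The expected number of distinct colors among the marked pairs is therefore at least $\nu^2P(\set G)/(2\gamma)=P(\set G)/(8\mu)$. By the choice of $h$, this number is always less than $\theta$. Hence
\begin{equation}
P(\set G)\le8\mu\theta\le\frac{32\nu r^3}{q}\le\frac1r .
\end{equation}
Finally, split the sum that defines the mutual information, and apply the log-sum inequality on $\set G$:
\begin{equation}
I(Y_1;Y_2)\ge\bigl(1-P(\set G)\bigr)\log\gamma+P(\set G)\log P(\set G)\ge\log\gamma-2 .
\end{equation}
The claim follows because $\log\gamma\ge r-7\log r-10$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:twolow}]
Take $h$ from Lemma~\ref{lem:h}. The state $S=(S^{(1)},S^{(2)})$ is uniform on $\mathbb Z_q^2$, so $H(S)=2r$. The input is $(j,z_1,z_2,v)\in[1:r]\times\mathbb Z_q^r\times\mathbb Z_q^r\times\mathbb Z_q$. For $b=1,2$, the channel forms $Z_b$ by overwriting the $j$-th coordinate of $z_b$ with $S^{(b)}$. The outputs are
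\begin{equation}
Y_1=(Z_1,\,v),\qquad Y_2=\bigl(Z_2,\,v+h(Z_1-Z_2)\bigr).
\end{equation}

\emph{The noncausal code.} The blocklength is $r$. The message consists of $r-1$ elements $(w_i,v_i)\in\set Y$, $i\in[2:r]$, and we set $(w_1,v_1)=0$. Writing $[i]$ for the $i$-th coordinate, the encoder defines $u_1,u_2\in\mathbb Z_q^r$ by
\begin{equation}
u_b[i]=S_i^{(b)}-w_i[i],\qquad i\in[1:r].
\end{equation}
At Time~$i$ it sends $(i,\,u_1+w_i,\,u_2+w_i,\,v_i)$. Overwriting changes nothing, so $Z_1-Z_2=u_1-u_2$ throughout the block. Consequently $Y_{b,i}-Y_{b,1}=(w_i,v_i)$ at both receivers, and
\begin{equation}\label{eq:nctwo}
C_\nc\ge\frac{r-1}{r}\log|\set Y|=r^2-1 .
\end{equation}

\emph{The converse.} Fix a causal code, and condition on any value of $(M,S^{i-1})$. The Time-$i$ state remains uniform; we drop the time index. The uniform variables $S^{(1)}$, $S^{(2)}$, and $S^{(1)}-S^{(2)}$ appear among the $r$ coordinates of $Z_1$, $Z_2$, and $Z_1-Z_2$, respectively. None of these three vectors can thus take a value with probability exceeding $r/q$, and Lemma~\ref{lem:h} applies. Moreover, the outputs and the label $j$ determine the state, so $H(Y_1,Y_2)\ge2r-\log r$. Therefore
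\begin{equation}
H(Y_1)+H(Y_2)=H(Y_1,Y_2)+I(Y_1;Y_2)\ge3r-8\log r-12 .
\end{equation}

Since $Y_b^{i-1}$ is a function of $(M,S^{i-1})$,
\begin{align}
\sum_{b=1}^2I(M;Y_b^n)&\le2n\log|\set Y|-\sum_{i=1}^n\sum_{b=1}^2H(Y_{b,i}|M,S^{i-1})\nonumber\\
&\le n\bigl(2r^2-r+8\log r+12\bigr).
\end{align}
Fano's inequality gives $C_\cau\le r^2-r/2+4\log r+6$. With \eqref{eq:nctwo}, we obtain $C_\nc-C_\cau\ge r/2-4\log r-7$, which is \eqref{eq:twolow}.
\end{IEEEproof}

\begin{remark}
For multicast with IID states of large entropy, the worst-case ratio of the gain to $H(S)$ is thus asymptotically $0$ for one receiver, $1/4$ for two, and $1$ when the number of receivers is unrestricted. We have not determined it for a fixed number of three or more receivers.
\end{remark}

\end{document}
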